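# On the Price of Almost Common Information in Multiple-Access Communications

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two encoders observe uniform binary strings which disagree in each position independently with probability $\epsilon$. Both strings are to be recovered over a discrete memoryless multiple-access channel. We find the first-order behavior, as $\epsilon\to0$, of the least number of channel uses per source pair. For channels with positive transition probabilities which satisfy a non-degeneracy condition, and hence for almost every channel, this number is
$$\frac{\ln 2+(1+\kappa+o(1))\,\epsilon\ln(1/\epsilon)}{C}.$$
Here $C$ is the capacity under full cooperation, and $\kappa$ is given by a single-letter formula. The converse applies to arbitrary codes. When no two optimal input pairs share a coordinate, we also show that near-optimal codes have effective length of order $\ln(1/\epsilon)$, as measured by their dependency spectrum.

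## I. Introduction

Two transmitters which observe the same source can act as one, and Shannon's theorem describes their performance. The situation changes when their observations differ, however rarely. The common part of the sources disappears [2], [3], and the scheme of Cover, El Gamal and Salehi [4] can no longer use it to agree on a codeword. Dueck [5] used nearly identical sources to show that this scheme is sub-optimal. Wagner, Kelly and Altuğ [6] found a similar failure in distributed source coding.

Shirani and Pradhan [1] explained such failures through the *dependency spectrum*. Random single-letter encoders place their variance on components of order one and of unbounded order, and the latter are decorrelated by any disagreement between the sources. In an interference channel example, they restored continuity at $\epsilon=0$ with an inner code of fixed length. Padakandla [7] developed general schemes of this kind. An inner code of length $m$ loses agreement on a fraction $m\epsilon$ of its blocks and backs off from capacity by order $m^{-1/2}$. Balancing these terms suggests a loss of order $\epsilon^{1/3}$.

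These works leave open how much must be lost when common information becomes almost common, and what effective length the best codes have. We answer both questions to leading order for doubly symmetric binary sources over a *regular* multiple-access channel (MAC). Regularity excludes only a null set of channels. The loss has order $\epsilon\ln(1/\epsilon)$, and we determine its coefficient. If no two optimal input pairs share a coordinate, the effective length has order $\ln(1/\epsilon)$. We know of no earlier determination of this coefficient, or of the order of the loss, for a general class of channels.

The closest earlier converses are those of Kang and Ulukus [8], based on maximal correlation, and of Lapidoth and Wigger [9], based on a variable which makes the sources conditionally independent. We use such a variable too, but adapt it to the code, and we remove the remaining dependence by wringing [10]. Sparse generator matrices were proposed for preserving correlation in [11]. Mazumdar, Chandar and Wornell [12] showed that changing one message bit must change a number of code symbols which is logarithmic in the blocklength. Lemma 1 is a counterpart with $1/\epsilon$ in place of the blocklength. Our construction borrows tree decoding from [13], the use of a range of degrees from [14], and the bits-back idea from [15].

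Section II fixes notation and Section III states the problem. Section IV contains the main results, Section V evaluates them for a family of channels, and Section VI concludes. The longer proofs are in the Appendix.

## II. Notation

Logarithms are natural, $h$ is the binary entropy function, and $\ell\triangleq\ln(1/\epsilon)$. For $x\in\{0,1\}^k$, the string $x^i$ is $x$ with its $i$th bit flipped. The symbols $K$ and $c$ denote positive constants whose values may change. They may depend on the channel and on parameters fixed before $\epsilon$, but not on $\epsilon$ or on the code. Unless stated otherwise, $o(\cdot)$ refers to $\epsilon\to0$.

We often use
$$h(p)\le sp+e^{-s},\qquad s>0.\tag{1}$$
If two strings $Z,Z'$ of length $n$ over a fixed alphabet differ in $m$ places on average, then (1) with $s=\ell$ gives
$$H(Z|Z')\le K\ell m+\epsilon n.\tag{2}$$

## III. Almost Common Sources and the Dependency Spectrum

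Let $X$ be uniform on $\{0,1\}^k$, and obtain $Y$ by flipping each bit independently with probability $\epsilon$. The elements of $N\triangleq\{i:X_i\ne Y_i\}$ are called *discrepancies*. The MAC has finite alphabets. A *letter* is an input pair $\alpha=(a,b)$, and $W_\alpha$ is its output distribution.

**Definition 1.** A $(k,n)$ code sends $A_j=f_j(X)$ and $B_j=g_j(Y)$ for $j\in[1,n]$. The receiver estimates $(X,Y)$ from the output string $Z$. We write $n^*(\epsilon)$ for the infimum of $\limsup n/k$ over sequences of codes with $k\to\infty$ and vanishing block error probability.

Let $C$ be the maximum of $I(A,B;Z)$ over all joint input distributions, and let $Q$ be the optimal output distribution. Define
$$\gamma(\alpha)\triangleq C-D(W_\alpha\|Q)\ge0,\qquad \mathcal K\triangleq\{\alpha:\gamma(\alpha)=0\}.$$
The *cost* of a code is $\Gamma\triangleq\sum_j\mathbb E\gamma(A_j,B_j)$. Every code satisfies
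$$nC=I(X,Y;Z)+\Gamma+D(P_Z\|Q^n).\tag{3}$$

**Definition 2.** The MAC is *regular* if:

1. All transition probabilities are positive.
2. Each user can affect the output distribution for some input of the other user.
3. The distributions $W_\alpha$, $\alpha\in\mathcal K$, are distinct, and some optimal input distribution $P^*$ has support equal to $\mathcal K$.

We call $\mathcal K$ a *matching* if no two of its letters share a coordinate.

**Remark 1.** On alphabets of size at least two, Lebesgue almost every MAC is regular. Indeed, suppose that $\alpha\in\mathcal K$ is unused by an optimal input. Then the other rows determine $C$ and $Q$, and $W_\alpha$ lies in the null set $\{D(\cdot\|Q)=C\}$. The remaining conditions hold when all rows are positive and distinct.

Write $u_j(x)\triangleq(f_j(x),g_j(x))$, and identify letters with standard unit vectors. Let $\hat u_j(T)$, $T\subset[1,k]$, be the Fourier–Walsh coefficients of $u_j$. The dependency spectrum of [1], summed over outputs and over components of equal order, is
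$$w_d\triangleq\sum_{j}\sum_{|T|=d}\|\hat u_j(T)\|^2,\qquad d\ge1.$$

## IV. The Price of Preserving Correlation

Suppose that flipping a source bit changes a code letter from $\alpha=(a,b)$ to $\alpha'=(a',b')$. If only the second encoder sees the flip, the channel receives $\alpha|\alpha'\triangleq(a,b')$.

**Definition 3.** A *profile* $\nu$ assigns a nonnegative weight to each ordered pair of distinct letters of $\mathcal K$. Its transpose is $\nu^{\mathsf T}(\alpha,\alpha')=\nu(\alpha',\alpha)$. With sums over such pairs, define
$$\begin{aligned}
\chi(\nu)&\triangleq\max_{0\le s\le1}\ -\sum\nu(\alpha,\alpha')\ln\sum_zW_\alpha(z)^sW_{\alpha'}(z)^{1-s},\\
\gamma(\nu)&\triangleq\sum\nu(\alpha,\alpha')\,\gamma(\alpha|\alpha'),\\
D_1(\nu)&\triangleq\sum\nu(\alpha,\alpha')\,D(W_{\alpha|\alpha'}\|W_{\alpha'}),\\
D_2(\nu)&\triangleq\sum\nu(\alpha,\alpha')\,D(W_{\alpha|\alpha'}\|W_{\alpha}).
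\end{aligned}$$
Put $r(\nu)\triangleq\big((1-D_1(\nu))^+,(1-D_2(\nu))^+\big)$. Let $\bar\gamma(\nu)$ and $\bar r(\nu)$ be the averages of $\gamma$ and $r$ over $\nu$ and $\nu^{\mathsf T}$.

Jensen's inequality gives $-\ln\sum_zW_\alpha^sW_{\alpha'}^{1-s}\le sD(P\|W_\alpha)+(1-s)D(P\|W_{\alpha'})$ for every $P$. Hence
$$\chi(\nu)\le\max\{D_1(\nu),D_2(\nu)\}.\tag{4}$$

**Definition 4.** For a product input distribution $P$, let $\mathcal R(P)$ be the usual MAC pentagon. The set of *prices* is
$$\Lambda\triangleq\{\lambda\in[0,\infty)^2:\ \lambda\cdot R\le\mathbb E_P\gamma\ \text{ for all product }P\text{ and all }R\in\mathcal R(P)\}.$$
For a regular MAC this set is compact and convex. Define
$$\kappa\triangleq\max_{\lambda\in\Lambda}\ \inf_{\nu:\,\chi(\nu)\ge1}\ \big[\bar\gamma(\nu)+\lambda\cdot\bar r(\nu)\big].\tag{5}$$

**Theorem 1.** *For every regular MAC, as $\epsilon\to0$,*
$$n^*(\epsilon)=\frac{\ln2+(1+\kappa+o(1))\,\epsilon\ln(1/\epsilon)}{C}.$$

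**Remark 2.** Formula (5) can be read as follows. Each source bit controls about $\ell\nu(\alpha,\alpha')$ channel uses of each kind. The condition $\chi\ge1$ lets the receiver determine an agreed bit with error probability about $\epsilon$. A discrepancy wastes $\ell\bar\gamma$ nats. The users must send a further $\ell\bar r$ nats, without cooperation, to locate it. The remaining term $\epsilon\ell$ in Theorem 1 is the entropy of the discrepancies.

Fix $K_0$. We call a code *efficient* if
$$H(X,Y|Z)\le\epsilon^2k\quad\text{and}\quad nC\le k(\ln2+K_0\epsilon\ell).$$
By (3), such a code has $n\le Kk$ and $\Gamma\le K\epsilon\ell k$. The next three statements hold uniformly over efficient codes. The first shows that, when $\mathcal K$ is a matching, every efficient code has the local structure described in Remark 2.

**Lemma 1.** *Let the MAC be regular, let $\mathcal K$ be a matching, and fix $\omega\in(0,1/4)$. For every efficient code there are $t\ge\epsilon^{1-\omega}$ and sets $J_i(x)\subset[1,n]$ with the following properties.*

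*(a) For every $x$, each $j$ lies in at most $K/t$ of the sets $J_i(x)$. Also, $\mathbb E\sum_i|J_i(X)|\le K\ell k$.*

*(b) There are disjoint sets $J_i^*\subset J_i(X)\cap J_i(Y)$, $i\in N$, unchanged by exchanging $X$ and $Y$, with $\mathbb E\sum_{i\in N}|J_i(X)\setminus J_i^*|=o(\epsilon\ell k)$. For $j\in J_i^*$, the letters $u_j(X)=u_j(Y^i)$ and $u_j(Y)=u_j(X^i)$ are distinct elements of $\mathcal K$.*

*(c) Let $\ell\nu_i$ count the pairs $(u_j(X),u_j(Y))$ over $j\in J_i^*$. The expected number of $i\in N$ with $\chi(\nu_i)<1-3\omega$ is $o(\epsilon k)$.*

**Theorem 2.** *Let the MAC be regular and let $\mathcal K$ be a matching. For small $\epsilon$, every efficient code satisfies*
$$c\ln\frac1\epsilon\ \le\ \frac1k\sum_{d\le1/\epsilon}d\,w_d\ \le\ K\ln\frac1\epsilon .$$

**Proposition 1.** *For every regular MAC, efficient codes satisfy $\Gamma\ge(\kappa-o(1))\epsilon\ell k$.*

Lemma 1 and Theorem 2 are proved in Appendix A, and Proposition 1 in Appendix B.

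**Remark 3.** Since $w_1\le n\le Kk$, the sum in Theorem 2 comes from the orders $2\le d\le1/\epsilon$. These are orders at which the spectra of the single-letter schemes in [1] vanish.

The construction uses three codes for a regular MAC and small $\epsilon$. They are built in Appendix C. Public randomness is allowed for now, and all information quantities are conditioned on it.

**Lemma 2.** *There is a deterministic code with $nC\le I(X,Y;Z)+K\epsilon\sqrt\ell\,k$ and $H(X,Y|Z)\le2\ell^{-100}k$.*

**Lemma 3.** *Fix $\zeta>0$. Suppose that the receiver has estimates $\hat X_i$, where the triples $(X_i,Y_i,\hat X_i)$ are i.i.d. and $P(\hat X_i\ne X_i)\le2\ell^{-100}$. Then there is a code with*
$$n\le\ell^{-10}k,\qquad\Gamma\le(\kappa+\zeta)\epsilon\ell k,\qquad H(X,Y|\hat X,Z)\le\epsilon k.$$

**Lemma 4.** *Let $S\in\{0,1\}^{k'}$ be known to both encoders, and let the receiver have finite-valued side information $T$. There is a code on independent copies of $(S,T)$ such that, per copy, $nC\le H(S|T)+\epsilon k'$ and the equivocation is at most $\epsilon k'$. Each code letter is a function of a publicly chosen set of bits, and the sizes of these sets sum to at most $K\ell^3k'$ per copy.*

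The code of Lemma 3 is much longer than $\epsilon\ell k$, so we cannot afford to send it directly. Instead we shuffle it, using further source bits as a key. The shuffled word conveys information about the key at nearly the full rate $C$.

*Proof of Theorem 1.* The lower bound follows from Fano's inequality, (3), and Proposition 1 with $K_0=\kappa+2$, since $H(X,Y)=k(\ln2+\epsilon\ell+O(\epsilon))$.

For the upper bound, note that any finite code gives
$$n^*(\epsilon)\le\frac{n+K\,H(X,Y|Z)}{k}.\tag{6}$$
To see this, fix the best value of the public randomness and repeat the code. Then send Slepian–Wolf bin indices by time division [16].

**Step 1: Concatenation.** Apply Lemma 2 to many independent blocks. Bitwise estimates of $X$ have average error probability at most $2\ell^{-100}$. Give the indices in each block an independent public cyclic shift, and form rows by taking equal indices across blocks. Each row satisfies the hypothesis of Lemma 3, which we apply to it. Let $k$ be the total number of source pairs, taken as large as needed. Let $n_1$ and $Z_1$ be the total length and output of the first code, and let $\Gamma_2\le(\kappa+\zeta)\epsilon\ell k$ be the cost of the second.

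The second code has $O(\epsilon\ell k)$ letters outside $\mathcal K$ on average. Since $P^*$ has full support on $\mathcal K$, we can pad this code with fixed letters of $\mathcal K$ to length $n_2=\lceil\ell^{-9}k\rceil$, so that its average input distribution $\bar P$ satisfies $\|\bar P-P^*\|\le K\epsilon\ell^{10}$.

**Step 2: Shuffling.** Take $m=\lceil1/\epsilon\rceil$ independent copies of this system, and give each padded word an independent public cyclic shift. The $j$th letters of the copies form the $j$th *window*. The letters of a window are i.i.d. with law $\bar P$.

Assume for the moment that the encoders share a uniform key $S$. Permute each window by a product of transpositions $(v\ s_v)$, $v\le m$, where $s_v\in[1,v]$ is obtained by reducing $\lceil2\log_2m\rceil$ fresh key bits modulo $v$. This is the Fisher–Yates shuffle. Every permutation has probability at most $e/m!$, and changing one key bit changes at most three letters. The key has $k'\le K\ell^{-8}k$ bits per copy.

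Condition on the sources and the public randomness, and let $\hat P$ be the type of a window. By the standard lower bound on the size of a type class, the output law of the window is at most $(m+1)^K(\hat PW)^m$ pointwise. Its divergence from $Q^m$ is therefore at most $K\ell+mD(\hat PW\|Q)$. This has expectation $O(\ell)$, because $\mathbb E\|\hat P-P^*\|^2\le1/m+K\epsilon^2\ell^{20}$.

Let $Z_2$ be the output of the shuffled words. From now on all quantities are per copy. Identity (3), applied conditionally, gives
$$I(S;Z_2|X,Y)\ge n_2C-\Gamma_2-\epsilon k.$$
Together with Lemma 2, this yields
$$H(S|Z_1,Z_2)\le H(X,Y,S)-(n_1+n_2)C+\Gamma_2+o(\epsilon\ell k).$$
The key undoes the shuffle, so $H(X,Y|S,Z_1,Z_2)\le\epsilon k$.

**Step 3: Sending the key.** Apply Lemma 4, with $T$ consisting of $Z_1$, $Z_2$ and the public randomness. The equivocation of $(X,Y,S)$ becomes $O(\epsilon k)$, and the total length satisfies
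$$nC\le k(\ln2+h(\epsilon))+k'\ln2+(\kappa+\zeta+o(1))\epsilon\ell k.$$

Finally, let each encoder use $k'$ further bits of its own source as the key. Compared with the system in which both use the first encoder's key, this changes $O(\epsilon\ell^3k')$ letters on average. By (2), the equivocation of all $k+k'$ source pairs is still $O(\epsilon k)$. Apply (6), and let $\epsilon\to0$ and then $\zeta\to0$. ∎

## V. Multiple-Access Examples

**Example 1.** Consider a regular MAC with binary inputs and $\mathcal K=\{00,11\}$. Suppose that an involution of the output alphabet exchanges $W_{00}$ with $W_{11}$, and fixes $W_{01}$ and $W_{10}$. Let
$$d_B\triangleq-\ln\sum_z\sqrt{W_{00}(z)W_{11}(z)}.$$
By symmetry and concavity in $s$, $\chi(\nu)$ is $d_B$ times the total weight of $\nu$. Also $D_1=D_2$, so (4) gives $\bar r(\nu)=0$ whenever $\chi(\nu)\ge1$. Hence
$$\kappa=\frac{\gamma(01)+\gamma(10)}{2d_B}.$$

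For instance, let the channel select one of its two inputs at random and pass it through a binary symmetric channel with crossover probability $\delta\in(0,1/2)$. Then $C=\ln2-h(\delta)$, $d_B=-\ln\big(2\sqrt{\delta(1-\delta)}\big)$, and
$$n^*(\epsilon)=\frac{\ln2}{C}+\Big(\frac1C+\frac1{d_B}+o(1)\Big)\epsilon\ln\frac1\epsilon .$$

**Remark 4.** The converse obtained by giving $Y$ to the receiver has $\max_\Lambda\lambda_1$ in place of $\kappa$. This is at most $\gamma(10)/D(W_{10}\|W_{00})$; see Appendix B. In Example 1 with $W_{01}=W_{10}$, it is strictly smaller than $\kappa$ unless $W_{10}$ is proportional to $\sqrt{W_{00}W_{11}}$.

## VI. Conclusion

For doubly symmetric binary sources over a regular MAC, almost common information costs $(1+\kappa+o(1))\epsilon\ln(1/\epsilon)$ nats per source pair. The coefficient has a single-letter formula. When the optimal letters form a matching, the codes which attain it must nevertheless use finite orders of the dependency spectrum greater than one. The result is asymptotic in $\epsilon$. It does not cover larger source alphabets, irregular channels, or interference channels.

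## Appendix

### A. Proofs of Lemma 1 and Theorem 2

**Step 1: Noise stability.** For $(a,b)\in\mathcal K$, let $\phi=\mathbb 1\{f_j=a\}$ and $\phi'=\mathbb 1\{g_j=b\}$. With $\rho=1-2\epsilon$,
$$\begin{aligned}P(\phi(X)\ne\phi'(Y))&\ge\sum_T(1-\rho^{|T|})\big(\hat\phi(T)^2+\hat\phi'(T)^2\big)\\&=\tfrac12P(\phi(X)\ne\phi(Y))+\tfrac12P(\phi'(X)\ne\phi'(Y)).\end{aligned}$$
Since $\mathcal K$ is a matching, the left side is at most $P((A_j,B_j)\notin\mathcal K)\le K\,\mathbb E\gamma(A_j,B_j)$. Thus $u_j(X)=u_j(Y)\in\mathcal K$ for all but $K\epsilon\ell k$ indices $j$ on average. In particular,
$$\sum_dw_d\min(d,1/\epsilon)\le K\ell k.\tag{7}$$

**Step 2: Choice of scale.** Let $\xi$ have i.i.d. Bernoulli$(t)$ entries. Define
$$F_j(x)=\mathbb E\,u_j(x\oplus\xi),\qquad p_j(x)=P(u_j(x\oplus\xi)\ne u_j(x)).$$
Then $p_j\le\|F_j-u_j\|\le2p_j$. The sum of $t^{-1}\min(1,td)^2$ over powers of two $t\ge\epsilon$ is at most $K\min(d,1/\epsilon)$. There are at least $c\ell$ powers of two in $[\epsilon^{1-\omega},\epsilon^{1-2\omega}]$. By (7) and Parseval's identity, one of them satisfies
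$$\sum_j\mathbb Ep_j(X)\le Kt\ell k,\qquad\sum_j\mathbb Ep_j(X)^2\le Ktk.\tag{8}$$
Put $\beta=\ell^{-1/4}$. Call $j$ *stable at* $x$ if $p_j(x)\le\beta$ and $u_j(x)\in\mathcal K$. By (8) and Step 1, the expected number of indices which are not stable at $X$ is $o(t\ell k)$.

**Step 3: Small changes are negligible.** Let $\delta_{ij}(x)=\|F_j(x)-F_j(x^i)\|$. We claim that
$$\sum_i\delta_{ij}^2\le\frac{Kp_j}{t},\qquad\text{and}\qquad\sum_{i:\,\delta_{ij}\le4\beta}\delta_{ij}^2\le\frac{K\beta^{1/3}p_j}{t}\ \text{ if }p_j\le\beta.\tag{9}$$
Fix $x$, $j$ and a letter. Let $\mathcal E$ be the event that $u_j(x\oplus\xi)$ equals this letter, or the complementary event if the letter is $u_j(x)$. Then $P(\mathcal E)\le p_j$. Let $\Delta_i$ be the change in its probability when $x\oplus\xi$ is replaced by $x^i\oplus\xi$. For a set $I$ of coordinates, put
$$G=\sum_{i\in I}\Delta_i(\xi_i-t),\qquad v=t\sum_{i\in I}\Delta_i^2.$$
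Since $\mathbb E[(\xi_i-t)\mathbb 1_{\mathcal E}]=t(1-t)\Delta_i/(1-2t)$, we have $\mathbb E[G\mathbb 1_{\mathcal E}]\ge v$. Also $\mathbb EG^2\le v$, so the Cauchy–Schwarz inequality gives $v\le p_j$. If $|\Delta_i|\le4\beta$ on $I$ and $p_j\le\beta$, then $\mathbb EG^4\le3v^2+16\beta^2v\le19\beta v$. Hölder's inequality then gives $v^4\le19\beta v\,p_j^3$. Summing over letters proves (9).

Define
$$J_i(x)=\{j:\ j\text{ is stable at }x\text{ and at }x^i,\ \ u_j(x)\ne u_j(x^i)\}.$$
On this set $\delta_{ij}\ge1$, so (8) and (9) prove (a). Moreover,
$$\mathbb E\sum_{i,j}\delta_{ij}^2\le K\ell k,\qquad\mathbb E\sum_i\sum_{j\notin J_i(X)}\delta_{ij}^2=o(\ell k).\tag{10}$$
In the second sum, indices which are not stable at $X$ contribute $(K/t)\,o(t\ell k)$. So do those which are not stable at $X^i$, because $\delta_{ij}(x)=\delta_{ij}(x^i)$. The remaining terms have $\delta_{ij}\le4\beta$ and contribute at most $K\beta^{1/3}\ell k$.

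**Step 4: Hypothesis testing.** Let $Z'$ be the output when the input letters are drawn independently from the distributions $F_j(X)$. It can be coupled to differ from $Z$ in at most $Kt\ell k$ places on average. By (2),
$$\sum_iH\big(X_i\,\big|\,(X_{i'})_{i'\ne i},Z'\big)\le H(X|Z')\le Kt\ell^2k.$$
So for all but a fraction $o(1)$ of the pairs $(x,i)$, the Bayes error in testing $x$ against $x^i$ from $Z'$ is at most $t\ell^3$.

Let $P_0,P_1$ be the two output laws, and let $s$ minimize $\mu(s)=\ln\sum P_0^sP_1^{1-s}$. Under the tilted law, the log-likelihood ratio has mean zero and variance $\mu''(s)$. As in [17], a change of measure and Jensen's inequality give
$$\tfrac12\sum\min(P_0,P_1)\ge\tfrac12\exp\big(\mu(s)-\sqrt{\mu''(s)}\big).$$
Since $W$ is positive, index $j$ contributes at most $K\delta_{ij}^2$ to each of $-\mu(s)$ and $\mu''(s)$. For $j\in J_i(x)$, its contribution to $-\mu(s)$ is within $O(\beta)$ of that of the letters $u_j(x),u_j(x^i)$. Let $\ell\nu_i^0(x)$ count these pairs of letters. Using (10), we obtain
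$$\chi(\nu_i^0(x))\ge1-2\omega-o(1)\tag{11}$$
for all but a fraction $o(1)$ of the pairs $(x,i)$.

**Step 5: Passing to discrepancies.** For $i\in N$, let $J_i^*$ consist of those $j\in J_i(X)\cap J_i(Y)$ which satisfy $u_j(X)=u_j(Y^i)$ and $u_j(Y)=u_j(X^i)$, and which lie in $J_{i'}(X)\cap J_{i'}(Y)$ for no other $i'\in N$. These sets are disjoint and symmetric in $X,Y$.

Condition on $i\in N$. Each of $X,Y$ is still uniform. Write $G_{ij}(x)=F_j(x)-F_j(x^i)$. We discard three kinds of $j\in J_i(X)$, and bound their conditional expected numbers summed over $i$.

- Those with $\|G_{ij}(X)-G_{ij}(Y^i)\|>1/10$. By Parseval's identity and (7), they number at most $K\epsilon\sum_dd^2(1-2t)^{2d}w_d\le K(\epsilon/t)\ell k$.
- Those with $\delta_{ij}(Y)\ge1$ and $j\notin J_i(Y)$. By (10), they number $o(\ell k)$.
- Those lying in $J_{i'}(X)$ for another discrepancy $i'$. By (a), they number at most $K(\epsilon/t)\ell k$.

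For any remaining $j$, the vector $F_j(Y^i)-F_j(Y)$ is within $1/5$ of $u_j(X)-u_j(X^i)$. Hence $\delta_{ij}(Y)\ge1$, so $j\in J_i(Y)$. Stability then forces $u_j(Y^i)=u_j(X)$ and $u_j(Y)=u_j(X^i)$, so $j\in J_i^*$. This proves (b). Part (c) follows from (11), since $\chi$ is Lipschitz.

For Theorem 2, the upper bound is (7). Take $\omega=1/8$. By (11), $|J_i(x)|\ge c\ell$ for most $(x,i)$. Therefore
$$c\ell k\le\mathbb E\sum_{i,j}\delta_{ij}^2=4\sum_dd(1-2t)^{2d}w_d.$$
The terms with $d>1/\epsilon$ contribute $o(k)$, because $t/\epsilon\ge\epsilon^{-1/8}$ and $\sum_dw_d\le n$. ∎

### B. Proof of Proposition 1

Let $\lambda$ attain the maximum in (5).

Suppose first that $\mathcal K$ is not a matching, say $(a,b),(a,b')\in\mathcal K$. A large weight on this pair gives a profile with $\chi\ge1$, $\bar\gamma=0$ and $\bar r=(1,0)$. Hence $\kappa\le\lambda_1$. Given $Y$, the inputs have a product distribution, so
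$$\Gamma\ge\lambda_1\sum_jI(A_j;Z_j|Y)\ge\lambda_1I(X;Z|Y)\ge\lambda_1k(h(\epsilon)-\epsilon^2).$$
This settles that case. From now on $\mathcal K$ is a matching, and by symmetry $\lambda_1\ge\lambda_2$.

**Step 1: A single-letter inequality.** For any input distribution $P$, put
$$I_\lambda(P)=\lambda_2I(A,B;Z)+(\lambda_1-\lambda_2)I(A;Z|B).$$
For product $P$ this is $\lambda\cdot R$ at a corner of the pentagon, so $I_\lambda(P)\le\mathbb E_P\gamma$.

For $\alpha\in\mathcal K$ and a letter $\alpha'$ which differs from $\alpha$ only in coordinate $\sigma\in\{1,2\}$, define
$$s_\alpha(\alpha')=\gamma(\alpha')-\lambda_\sigma D(W_{\alpha'}\|W_\alpha).$$
Put $s_\alpha=0$ on all other letters. Applying Definition 4 to mixtures of $\alpha$ with a vanishing amount of $\alpha'$ shows that $s_\alpha\ge0$.

Fix $\zeta>0$. Call $P$ *quiet at* $\alpha\in\mathcal K$ if $P(\alpha)>1-\theta$. We claim that $\theta,\eta>0$ can be chosen so that the following hold whenever $I(A;B)\le\eta H(A,B)$:

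(i) If $P$ is quiet at $\alpha$, then $1-P(\alpha)\le K\,\mathbb E_P\gamma$ and $I_\lambda(P)+\mathbb E_Ps_\alpha\le(1+\zeta)\mathbb E_P\gamma$.

(ii) If $P$ is not quiet at any letter, then $\mathbb E_P\gamma\ge c$ and $I_\lambda(P)\le(1+\zeta)\mathbb E_P\gamma$.

For (i), let $\alpha=(a,b)$, $p=1-P(\alpha)$ and $q=P(A\ne a,B\ne b)$. Data processing gives
$$q\ln\frac{q}{ep^2}\le I(A;B)\le K\eta\,p\ln\frac1p.$$
Hence $q/p$ is as small as desired once $\theta$ and $\eta$ are small. Letters differing from $\alpha$ in one coordinate lie outside $\mathcal K$, so $\mathbb E_P\gamma\ge c(p-q)$. Next,
$$I(A,B;Z)\le\mathbb ED(W_{AB}\|W_{ab}),\qquad I(A;Z|B)\le\mathbb ED(W_{AB}\|W_{aB}).$$
These give $I_\lambda(P)+\mathbb E_Ps_\alpha\le\mathbb E_P\gamma+Kq$, which proves (i).

For (ii), a product distribution supported on a matching is a point mass. So $\mathbb E_P\gamma$ is bounded below on the compact set of product distributions which are not quiet. Decreasing $\eta$ gives (ii) by continuity.

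**Step 2: Labeling the discrepancies.** Apply Lemma 1, and define
$$\psi(\nu)=\gamma(\nu)+\max\{0,\ \lambda_1(1-D_1(\nu)),\ \lambda_2(1-D_2(\nu))\}.$$
If $\chi(\nu)\ge1$, then (4) gives $\psi(\nu)=\gamma(\nu)+\lambda\cdot r(\nu)$. Also $\psi\ge0$, and $\psi(a\nu)\ge a\psi(\nu)$ for $0<a\le1$. Thus $\chi(\nu)\ge1-3\omega$ implies $\psi(\nu)+\psi(\nu^{\mathsf T})\ge2(1-3\omega)\kappa$. Exchanging $X$ and $Y$ preserves their law and transposes $\nu_i$. By Lemma 1(c),
$$\mathbb E\sum_{i\in N}\min\{\psi(\nu_i),2\kappa\}\ge\big((1-3\omega)\kappa-o(1)\big)\epsilon k.\tag{12}$$
Partition $N$ into $N_0,N_1,N_2$ according to which of the three terms, in order, attains the maximum in $\psi(\nu_i)$. Write $\mathbb E|N_\sigma|=\epsilon_\sigma k$.

**Step 3: Side information.** Let $U=(X\oplus\mathbb 1_{N_1},N_0)$. Given $U$, the set $N_1$ determines $X$, and $N_2$ determines $Y$. Therefore
$$H(X|U)\le kh(\epsilon_1),\qquad H(Y|U)\le kh(\epsilon_2),\qquad H(X,Y|U)\ge k(h(\epsilon)-h(\epsilon_0)).$$
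Since $h(\epsilon_\sigma)=\epsilon_\sigma\ell+O(\epsilon)$, it follows that $I(X;Y|U)=O(\epsilon k)$.

Let $M$ list the indices in $\bigcup_{i\in N_0}J_i^*$, together with their input letters. Given $(X,U)$, it is determined by specifying which pairs $(i,j)$ with $i\in N_0$ and $j\in J_i(X)$ have $j\notin J_i^*$. On average there are $O(\epsilon\ell k)$ such pairs and $o(\epsilon\ell k)$ exceptions. Inequality (1), with $s$ growing slowly, gives $H(M|X,U)=o(\epsilon\ell k)$. The same holds with $Y$ in place of $X$. Hence
$$H(M|U)\le H(M|X,U)+H(M|Y,U)+I(X;Y|U)=o(\epsilon\ell k).$$

Reveal $(U,M)$. Then, as long as some $j$ has $I(A_j;B_j)>\eta H(A_j,B_j)$ under the current conditional law, reveal $(A_j,B_j)$ for the first such $j$. This stops within $n$ steps. At each step,
$$I(X;Y)\ge I(A_j;B_j)+I(X;Y|A_j,B_j).$$
So the total entropy revealed in these steps is at most $I(X;Y|U,M)/\eta=o(\epsilon\ell k)$.

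Let $V$ be everything revealed, and let $P_j$ be the law of $(A_j,B_j)$ given $V$. Up to errors $o(\epsilon\ell k)$,
$$H(X|Y,V)\ge\epsilon_1\ell k,\qquad H(Y|X,V)\ge\epsilon_2\ell k,\qquad H(X,Y|V)\ge(\epsilon_1+\epsilon_2)\ell k.\tag{13}$$
Since the channel is memoryless and $H(X,Y|Z)\le\epsilon^2k$,
$$\sum_j\mathbb EI_\lambda(P_j)\ge(\lambda_1\epsilon_1+\lambda_2\epsilon_2)\ell k-o(\epsilon\ell k).$$

Define $S_j=\gamma(A_j,B_j)$ if $j$ is listed in $M$. In that case $P_j$ is a point mass outside $\mathcal K$, and $I_\lambda(P_j)=0$. Define $S_j=s_\alpha(A_j,B_j)$ if $P_j$ is quiet at $\alpha$, and $S_j=0$ otherwise. All $S_j$ are nonnegative, and Step 1 gives
$$(1+\zeta)\Gamma\ge\mathbb E\Big[\lambda_1\ell|N_1|+\lambda_2\ell|N_2|+\sum_jS_j\Big]-o(\epsilon\ell k).\tag{14}$$

**Step 4: Most discrepancies meet only quiet indices.** Call $j$ *bad* if $u_j(X)\in\mathcal K$ and $P_j$ is not quiet at $u_j(X)$. If such a $P_j$ is quiet at another letter $\alpha$, then $(A_j,B_j)\ne\alpha$. So (i) and (ii) bound the expected number of bad indices by $K\Gamma$.

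Let $I$ be the set of $i$ for which $J_i(X)$ contains a bad index. It is a function of $(X,V)$. By Lemma 1(a), $\mathbb E|I|\le K\Gamma/t\le K\ell\epsilon^\omega k$. Apply (1) to the indicators of $i\in N_2$, with $s=(1-\omega/2)\ell$ on $I$ and $s=\ell$ elsewhere. This gives
$$H(Y|X,V)=H(N_2|X,V)\le\epsilon_2\ell k-\tfrac\omega2\ell\,\mathbb E|N_2\cap I|+O(\epsilon k).$$
By (13), $\mathbb E|N_2\cap I|=o(\epsilon k)$.

For $i\in N_2\setminus I$ and $j\in J_i^*$, the law $P_j$ is quiet at $u_j(X)$, and the input is $u_j(X)|u_j(Y)$. Consequently,
$$\lambda_2\ell+\sum_{j\in J_i^*}S_j=\ell\big(\lambda_2+\gamma(\nu_i)-\lambda_2D_2(\nu_i)\big)=\ell\psi(\nu_i).$$
The same argument, with $Y$ in place of $X$, applies to $N_1$. For $i\in N_0$, we have $\sum_{j\in J_i^*}S_j=\ell\gamma(\nu_i)=\ell\psi(\nu_i)$.

The sets $J_i^*$ are disjoint, and the exceptional discrepancies contribute $o(\epsilon k)$ to (12). Therefore (14) gives
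$$(1+\zeta)\Gamma\ge\big((1-3\omega)\kappa-o(1)\big)\epsilon\ell k.$$
Since $\zeta$ and $\omega$ are arbitrary, the proposition follows. ∎

### C. Proofs of Lemmas 2–4

*Proof of Lemma 2.* Put $d=2\lceil\sqrt\ell\rceil$ and $n=\lfloor k(\ln2-\ell^{-100})/C\rfloor$. Partition $[0,1]$ into intervals of lengths $P^*(\alpha)$. For each $j$, form a real number whose binary digits are independently chosen parities of $x$. Each digit is the sum modulo two of a public uniform bit and $d$ coordinates drawn uniformly with replacement. Let $u_j(x)$ be the letter whose interval contains this number.

If $x,x'$ are at distance $\tau k$, their digits have correlation $\vartheta=(1-2\tau)^d$. Two facts follow.

- The law of $(u_j(x),u_j(x'))$ is within $K\vartheta$ of $P^*\times P^*$. Indeed, each digit is copied with probability $\vartheta$ and is otherwise fresh, and the digits from place $m$ onward affect the letter with probability at most $K2^{-m}$.
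- By Fourier expansion in the digits, $P(u_j(x)\ne u_j(x'))\ge c(1-\vartheta)$.

Let $Z^0$ be the output for the inputs $u_j(X)$. Its divergence from $Q^n$, given the public randomness, is $\mathbb E\ln\Xi$, where
$$\Xi=2^{-k}\sum_{x'}\prod_j\frac{W_{u_j(x')}(Z_j^0)}{Q(Z_j^0)}\le e^{Kn}.$$
Fix a small constant $\tau_0$. The terms with $\tau\in[\tau_0,1-\tau_0]$ have total expectation at most
$$\sum_\tau\exp\big(-k(1-2\tau)^2/2+Kn(1-2\tau)^d\big)\le k+1.$$
The other terms sum to at most $2^{-k}\,\Sigma^2\prod_jW_{u_j(X)}(Z_j^0)/Q(Z^0_j)$. Here $\Sigma$ is the sum, over these $x'$, of the square roots of the likelihood ratios of $x'$ to $X$. The second fact and the distinctness of the rows give
$$\mathbb E\Sigma\le(k+1)\exp\Big(k\max_{\tau\le\tau_0}\big[h(\tau)-c\min(1,\tau d)\big]\Big)\le(k+1)\exp(ke^{-cd}),$$
where we used (1) and chose $\tau_0$ with $h(\tau_0)\le c$. Since $2e^{-cd}<\ell^{-100}$, the law of large numbers and Markov's inequality show that these terms vanish in probability as $k\to\infty$. Thus $\mathbb E\ln\Xi\le\epsilon k$ for large $k$. Equivalently, $H(Z^0)\ge nH(Q)-\epsilon k$.

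Now let the encoders send their coordinates of $u_j(X)$ and $u_j(Y)$. Let $m_j$ be the first digit changed by $X\oplus Y$. It is determined by $N$ and the public randomness, and $P(m_j=m)\le\epsilon d$. Given $m_j=m$, the two letters differ with probability at most $K2^{-m}$. Coupling the outputs gives
$$H(Z^0|Z,N)\le Kn\epsilon d\sum_mm2^{-m}\le K\epsilon dk.$$
Since $N$ is independent of $Z^0$, we obtain $H(Z)\ge H(Z|N)\ge nH(Q)-K\epsilon dk$. Also $H(Z|X,Y)\le n(H(Q)-C)+K\epsilon dk$. Hence $I(X,Y;Z)\ge nC-K\epsilon dk$, and we fix public randomness for which this holds. The bound on the equivocation follows from the choice of $n$. ∎

*Proof of Lemma 3.* For $r\in\mathbb R^2$, let $\Psi(r)$ be the infimum of $\sum_m\theta_m\mathbb E_{P_m}\gamma$ over finite families with $\theta_m\ge0$, product $P_m$, $R_m\in\mathcal R(P_m)$ and $\sum_m\theta_mR_m\ge r$. This function is finite, convex, homogeneous and nondecreasing. Therefore $\Psi(r)=\max_{\lambda\in\Lambda}\lambda\cdot r$. By the minimax theorem, there is a finitely supported distribution on profiles with $\chi\ge1$ such that
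$$\mathbb E\bar\gamma(\nu)+\Psi(\mathbb E\bar r(\nu))<\kappa+\zeta/2.\tag{15}$$
Scaling slightly, we may assume $\chi(\nu)>1$. Divide the source positions among these profiles in the corresponding proportions, and consider one profile $\nu$.

**Encoding.** Fix a large integer $R$, and put $L=\lceil\ell^{36}\rceil$. Take a bipartite graph of sufficiently large girth in which each source position meets $R$ *counters* and each counter meets $L$ positions [13]. A counter computes the integer sum of its bits. It has a *threshold* at each integer $m$ with $|m-L/2|\le L^{2/3}$.

For each threshold and each pair $(\alpha,\alpha')$, allocate $\lceil\ell\nu(\alpha,\alpha')/R\rceil$ channel uses. They carry $\alpha$ if the sum is below $m$, and $\alpha'$ otherwise. Each encoder evaluates this rule on its own source and sends its own coordinate.

The length per source position is at most $K\ell L^{-1/3}\le K\ell^{-11}$. The number of thresholds at which the channel receives the letters $\alpha|\alpha'$ is at most the number of discrepancies $(X_i,Y_i)=(0,1)$ in the counter, and likewise for the other orientation. So the cost per position is at most $(\bar\gamma(\nu)+o(1))\epsilon\ell$.

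**Decoding.** Positions and counters exchange messages, starting from the estimates $\hat X_i$. An estimate of position $i$ is *wrong* unless it equals both $X_i$ and $Y_i$. To form its *reading* for $i$, a counter adds the estimates from its other $L-1$ positions and reports the channel outputs at the threshold one above this sum. If there is no such threshold, it reports a fixed string. The reading is *clean* if the threshold exists and none of these estimates is wrong.

A clean reading is the output for the letters $\alpha$, $\alpha'$, $\alpha|\alpha'$ or $\alpha'|\alpha$, according as $(X_i,Y_i)$ is $00$, $11$, $01$ or $10$. By the girth condition, the events that different readings for $i$ are clean are independent of each other and of $(X_i,Y_i)$. We may therefore couple the $R$ readings to $R$ ideal readings which are independent of these events, with equality for every clean reading. Changing or omitting one reading changes any log-likelihood ratio by at most $K_1\ell/R$, where $K_1$ does not depend on $R$.

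Each position sends to each counter its likelihood decision between $00$ and $11$, based on its other $R-1$ readings. Suppose that the incoming estimates are wrong with probability at most $p$. A threshold is missing with probability at most $\epsilon$, by Hoeffding's inequality. By Chernoff's bound, the new estimate is wrong with probability at most
$$\epsilon+\epsilon^{\chi(\nu)-2K_1/R}+R^2(Lp+\epsilon)^2\le2\epsilon+(p+\epsilon)/4,$$
provided $R$ is large and $p\le3\ell^{-100}$. After finitely many rounds, $p\le4\epsilon$.

Let $T_i$ be the final $R$ readings. Put $\epsilon'=5RL\epsilon$. At least one reading is unclean with probability at most $\epsilon'$, and at least two are unclean with probability at most $\epsilon'^2$.

**Equivocation.** For a value $v$ of $(X_i,Y_i)$, let $\pi_v$ be its probability and $P_v$ the law of the ideal readings. Bounding entropy by cross-entropy gives
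$$H(X_i,Y_i|T_i)\le\sum_{v\ne v'}\pi_v\,\mathbb E\Big[\ln\Big(1+\frac{\pi_{v'}P_{v'}(T_i)}{\pi_vP_v(T_i)}\Big)\,\Big|\,v\Big].$$
For $H(X_i|Y_i,T_i)$ we keep only the pairs with equal second coordinates. For $H(Y_i|X_i,T_i)$ we keep those with equal first coordinates.

Each logarithm is $O(\ell)$, so the event of two unclean readings contributes $o(\epsilon)$. Allowing one unclean reading multiplies the likelihood-ratio moments below by at most $1+\epsilon'\epsilon^{-K_1/R}\le2$. There are three cases.

- If $v'\in\{01,10\}$, then $\ln(1+y)\le y$ bounds the term by $O(\epsilon)$.
- If $\{v,v'\}=\{00,11\}$, then $\ln(1+y)\le y^s/s$, with the Chernoff exponent $s$, bounds the term by $O(\epsilon)$.
- If $v\in\{01,10\}$ and $v'\in\{00,11\}$, the law of large numbers gives $\frac12\epsilon\ell\big((1-D(P_v\|P_{v'})/\ell)^++o(1)\big)$.

Thus the three entropies are at most $\epsilon\ell$ times $\bar r_1+\bar r_2+o(1)$, $\bar r_1+o(1)$ and $\bar r_2+o(1)$, respectively.

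Repeat the whole construction on many independent blocks. Random binning at rates $(\mathbb E\bar r(\nu)+o(1))\epsilon\ell$ then recovers both sources. Send the bin indices with random MAC codebooks [16], time-sharing according to a family which nearly attains $\Psi$. This takes $O(\epsilon\ell k)$ channel uses. By (15), the total cost is at most $(\kappa+\zeta)\epsilon\ell k$. ∎

*Proof of Lemma 4.* We proceed in stages. Suppose that the current equivocation is $\eta>\epsilon$ per bit. Take many independent copies of the current system, with $n_0$ bits in total, and write $S$ for all of these bits. Send $\lfloor c\eta n_0\rfloor$ further letters. Each is a public random function, with i.i.d. values of law $P^*$, of $d=\lceil K\ell^2/\eta\rceil$ uniformly chosen bits.

By the law of large numbers, the true string initially has posterior probability at most $e^{-0.9\eta n_0}$, with probability tending to one as $n_0\to\infty$. Each new output multiplies a posterior probability by at most a constant. For small $c$, every such string therefore keeps posterior probability at most $e^{-\eta n_0/2}$ throughout the stage.

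A Hamming ball of radius $c\eta n_0/\ell$ has at most $e^{\eta n_0/4}$ elements. Hence, before each letter, two independent posterior samples are farther apart than this radius with probability tending to one. For large $K$ and $n_0$, they agree on the $d$ chosen bits with probability at most $2\epsilon^3$.

The expected chi-square divergence of the next output's conditional law from $Q$ is a constant times this collision probability. So each letter reduces the equivocation by at least $C-\epsilon^2$. A stage therefore reduces $\eta$ by a constant factor, and $O(\ell)$ stages bring it to at most $\epsilon$. Each stage uses sets of total size $O(\ell^2)$ per bit. Finally, $n(C-\epsilon^2)\le H(S|T)$ per copy, which gives the stated length. ∎
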